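# A One-Step Proof of Logarithmic Regret for Private Decentralized Learning over Heterogeneous Wireless Multicasting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give a short proof of the $O(\log T)$ regret bound for the differentially private decentralized learning algorithm of Ziaeddini, Yakimenka, and Kliewer. The proof needs no separate consensus analysis. Mixing lowers the weighted squared distance to the optimum by an amount quadratic in the disagreement between nodes, whereas the error caused by that disagreement is linear. Completing the square removes the disagreement within a single iteration, and what remains telescopes. The original statement needs one correction. It prescribes the step size $1/(\mu\theta t)$, where $\mu$ is the strong convexity constant and $\theta$ bounds the gradient rescaling factors. For $K$ nodes, we prove it as stated whenever $\theta<2K$ and show that it is false whenever $\theta\ge 2K$. With the step size $1/(\mu Kt)$, the same proof gives the stated bound on every network.

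*Index Terms*—Decentralized learning, differential privacy, regret, row-stochastic matrix, Lyapunov function.

## I. Introduction

Decentralized learning (DL) lets a group of devices train one model by talking only to their neighbors. On a wireless medium, channel gains and transmit powers set the weights with which neighboring models are combined. The mixing matrix is then row-stochastic, but usually not doubly stochastic. Differential privacy (DP) adds a second difficulty, since part of the transmit power must be spent on noise.

Ziaeddini, Yakimenka, and Kliewer [1], [2] designed an algorithm for this setting. Their main convergence theorem [1, Theorem 2] asserts that its expected regret is $O(\log T)$. More precisely, for the step size $\gamma_t=1/(\mu\theta t)$, it asserts that

$$\mathbb E[\mathbb R_j(T)]\le U_1+U_2(1+\log T), \tag{1}$$

where, in the notation of Sections II–IV,

$$U_1=\frac{\xi CG}{1-\xi}\Big(2(K+\theta)\sum_{i=1}^K\|\mathbf x_{i,0}\|+K\theta L\Big),\qquad U_2=O\Big(K^3mG^2\ln\frac{1.25}{\delta}\Big). \tag{2}$$

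The constant hidden in $U_2$ depends on $\mu$, $\theta$, $C$, $\xi$, the channels, the power split, and the privacy levels [1, (36)].

The proof in [1] draws on Xiong *et al.* [3], and the sketch in [2] invokes two lemmas of that work. Like the analysis of the noiseless algorithm by Mai and Abed [4], it has two stages. One derives a descent inequality that contains a consensus error. The other bounds this error by introducing an averaged iterate and projection residuals, unrolling the recursion to time zero, and summing geometric convolutions. A separate consensus estimate also appears in other analyses of projected decentralized methods, from [5] to the recent [6].

A different tool comes from the study of consensus without optimization. Building on work of Touri, Nedić and Liu [7, Lemmas 2 and 3] compute the exact decrease of a weighted quadratic function under averaging and bound it from below along a path. Our Lemma 2 is a version of their estimate. Keeping such a negative term to offset disagreement is also a known device in almost-sure convergence proofs; see, e.g., [8]. We show that here it replaces the whole second stage and still gives the order in (2). What is left is the familiar telescoping argument for centralized gradient descent [9].

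This paper contributes the following:

- We prove the regret bound from a single one-step inequality. The proof uses no averaged iterate, projection residual, or unrolled recursion, and no lemma from [1]–[4].
- The proof covers every step size $1/(\mu\kappa t)$ with $0<\kappa<2K$. It gives (1)–(2) with the original step size when $\theta<2K$, and with $\kappa=K$ on every network.
- We show that logarithmic regret fails for every $\kappa\ge2K$. Hence the original statement is proved for exactly those $\theta$ for which it is true.

Section II collects preliminaries, and Sections III and IV recall the model and the algorithm of [1]. Section V contains the results, and Section VI concludes. Appendix A proves convergence. Appendix B proves the lower bound, which the convergence proof does not use.

## II. Background and Preliminaries

### A. The Learning Problem

Each of $K\ge2$ nodes holds a differentiable loss $f_i:\mathbb R^m\to\mathbb R$. The nodes seek the minimizer $\mathbf x^*$ of $F=\sum_{i=1}^Kf_i$ over a closed convex set $\Omega$. The Euclidean projection onto $\Omega$ satisfies $\|\Pi_\Omega(\mathbf y)-\mathbf x^*\|\le\|\mathbf y-\mathbf x^*\|$ for all $\mathbf y$.

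### B. Row-Stochastic Matrices

Let $A=[a_{ik}]$ be an irreducible row-stochastic matrix with positive diagonal. Let $\boldsymbol\pi$ be the probability vector with $\boldsymbol\pi^\top A=\boldsymbol\pi^\top$. The constants in (2) are any $C>0$ and $0<\xi<1$ such that

$$\big|[A^t]_{ik}-\pi_k\big|\le C\xi^t\qquad\text{for all } i,k \text{ and } t\ge 0. \tag{3}$$

They exist by the following standard argument. All entries of $A^K$ are at least some $a>0$. Multiplication by $A^K$ therefore shrinks the gap between the largest and smallest entries of a vector by a factor $1-a$ or better, and multiplication by $A$ never enlarges it. Since $\pi_k$ is a weighted mean of column $k$ of $A^t$, the left side of (3) is at most $(1-a)^{\lfloor t/K\rfloor}$. For the same reason, $\pi_k\ge a$.

## III. System Model

The nodes form a fixed connected graph with bidirectional links. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. The link from $k$ to $i$ has gain $|h_{ki}|>0$, which may differ from $|h_{ik}|$. At iteration $t$, node $k$ multicasts

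$$\sqrt{\alpha_kP_k}\,\mathbf x_{k,t}+\sqrt{\beta_kP_k}\,\boldsymbol\eta_{k,t}.$$

Here $\mathbf x_{k,t}$ is its model, $P_k$ is its power budget, $0<\alpha_k\le1$, and $\beta_k=1-\alpha_k$. The noise vectors $\boldsymbol\eta_{k,t}\sim\mathcal N(\mathbf 0,\sigma_{k,t}^2\mathbf I_m)$ are independent of each other, of the past, and of the current mini-batches. As in [1], $\sigma_{k,t}=\rho_k\gamma_t$ for constants $\rho_k>0$.

Normalizing the superposition received at node $i$ produces the row-stochastic weights

$$a_{ii}=\frac1{d_i+1},\qquad a_{ik}=\frac{|h_{ki}|\sqrt{\alpha_kP_k}}{c_i(d_i+1)}\quad(k\in\mathcal N_i),\qquad c_i=\frac1{d_i}\sum_{k\in\mathcal N_i}|h_{ki}|\sqrt{\alpha_kP_k},$$

with all other weights zero. We measure channel heterogeneity by $\chi=\max_i\max_{k,l\in\mathcal N_i}a_{ik}/a_{il}\ge 1$, the largest ratio of two signal amplitudes at one receiver. Then

$$a_{ik}\ge\frac1{\chi(d_i+1)}\qquad\text{for }k\in\mathcal N_i\cup\{i\}. \tag{4}$$

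## IV. The Algorithm

Fix $0<\delta<1$. In [1, Theorem 1], the link from $k$ to $i$ is assigned the privacy level

$$\epsilon_{ik}=\frac{2G\theta\,|h_{ki}|\sqrt{\alpha_kP_k}}{\sqrt{\sum_{l\in\mathcal N_i}|h_{li}|^2\beta_lP_l\rho_l^2}}\sqrt{2\ln\frac{1.25}\delta}, \tag{5}$$

with $\theta$ and $G$ defined below. We use (5) only as a definition, and write $\epsilon_{\min}$ for its minimum over the links. The algorithm chooses the power split by maximizing $\sum_k\alpha_k$ subject to $\epsilon_{ik}\le\epsilon_{\max}$ on every link. Our upper bound holds for any power split.

Given a stochastic gradient $\mathbf g_{i,t}$ of $f_i$ at $\mathbf x_{i,t}$, node $i$ computes

$$\mathbf x_{i,t+1}=\Pi_\Omega\Big(\sum_{k=1}^Ka_{ik}\big(\mathbf x_{k,t}+\sqrt{\beta_k/\alpha_k}\,\boldsymbol\eta_{k,t}\big)-\gamma_t\frac{\mathbf g_{i,t}}{z_{ii,t}}\Big). \tag{6}$$

A step size proportional to $1/t$ is undefined at $t=0$, so we run (6) for $t\ge1$ from arbitrary points $\mathbf x_{i,1}\in\Omega$. Our upper bound thus covers any convention for iteration $0$.

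The rescaling factors come from $\mathbf z_{i,t+1}=\sum_ka_{ik}\mathbf z_{k,t}$ with $\mathbf z_{i,0}=\mathbf e_i$, so that $z_{ii,t}=[A^t]_{ii}$. The constant $\theta$ is any upper bound on all the numbers $1/z_{ii,t}$. By (3),

$$\frac1{\pi_i}\le\theta,\qquad\Big|\frac{\pi_i}{z_{ii,t}}-1\Big|\le\theta C\xi^t. \tag{7}$$

In particular, $\theta\ge K$. We work under the assumptions of [1].

**Assumption 1.** For some $\mu>0$, all $i$, and all $\mathbf x,\mathbf y\in\Omega$,
$$f_i(\mathbf y)\ge f_i(\mathbf x)+\nabla f_i(\mathbf x)^\top(\mathbf y-\mathbf x)+\frac\mu2\|\mathbf y-\mathbf x\|^2.$$

**Assumption 2.** The set $\Omega$ is closed and convex, contains $\mathbf 0$, and has diameter at most $L\le\sqrt m$.

**Assumption 3.** At every point of $\Omega$, the stochastic gradient has norm at most $G$ and is unbiased given the past. In particular, $\|\nabla f_i\|\le G$ on $\Omega$.

Unbiasedness holds for uniformly sampled mini-batches and is used implicitly in [1, (26)]. The regret of node $j$ is

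$$\mathbb R_j(T)=\sum_{t=1}^T\big(F(\mathbf x_{j,t})-F(\mathbf x^*)\big).$$

## V. Theoretical Analysis

### A. Privacy Noise

Because the DP noise scales with the step size, it can be treated as part of the stochastic gradient. We write (6) as

$$\mathbf x_{i,t+1}=\Pi_\Omega(\mathbf w_{i,t}-\gamma_t\mathbf v_{i,t}), \tag{8}$$

where

$$\mathbf w_{i,t}=\sum_ka_{ik}\mathbf x_{k,t}\in\Omega,\qquad\mathbf v_{i,t}=\frac{\mathbf g_{i,t}}{z_{ii,t}}-\frac1{\gamma_t}\sum_ka_{ik}\sqrt{\beta_k/\alpha_k}\,\boldsymbol\eta_{k,t}.$$

Let $\mathbb E_t$ denote expectation given the history at the start of iteration $t$.

**Lemma 1.** *We have $\mathbb E_t\mathbf v_{i,t}=\nabla f_i(\mathbf x_{i,t})/z_{ii,t}$ and*

$$\mathbb E_t\|\mathbf v_{i,t}\|^2\le B\triangleq\theta^2G^2\Big(1+\frac{8m}{\epsilon_{\min}^2}\ln\frac{1.25}\delta\Big).$$

*Proof:* The noise is centered and independent of $\mathbf g_{i,t}$. This gives the mean, and it bounds the second moment by $\theta^2G^2+m\sum_ka_{ik}^2\beta_k\rho_k^2/\alpha_k$. Apply (5) to any link leaving $k$, and keep only the term $l=k$ in the denominator. This yields
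$$\frac{\beta_k\rho_k^2}{\alpha_k}\le\frac{8G^2\theta^2}{\epsilon_{\min}^2}\ln\frac{1.25}{\delta}.$$
Finally, $\sum_ka_{ik}^2\le1$. ∎

### B. Convergence Rate

The proofs in [1] and [4] bound the effect of mixing by Jensen's inequality. Following [7], we keep the amount that this inequality discards. The degree count in the proof is classical; see, e.g., [10].

**Lemma 2.** *Let $\mathbf x_1,\dots,\mathbf x_K\in\mathbb R^m$, $\mathbf w_i=\sum_ka_{ik}\mathbf x_k$, and $D=\max_{i,k}\|\mathbf x_i-\mathbf x_k\|$. Then*

$$\sum_i\pi_i\|\mathbf w_i-\mathbf x^*\|^2\le\sum_i\pi_i\|\mathbf x_i-\mathbf x^*\|^2-\frac{D^2}{6\chi K\theta}.$$

*Proof:* Multiply the variance identity
$$\sum_ka_{ik}\|\mathbf x_k-\mathbf x^*\|^2-\|\mathbf w_i-\mathbf x^*\|^2=\sum_ka_{ik}\|\mathbf x_k-\mathbf w_i\|^2$$
by $\pi_i$ and sum over $i$. Since $\boldsymbol\pi^\top A=\boldsymbol\pi^\top$, the two sums in the lemma differ by $Q=\sum_{i,k}\pi_ia_{ik}\|\mathbf x_k-\mathbf w_i\|^2$.

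Let $i_0,\dots,i_n$ be a shortest path between two nodes that attain $D$. Then
$$D\le\sum_{s<n}\big(\|\mathbf x_{i_s}-\mathbf w_{i_s}\|+\|\mathbf x_{i_{s+1}}-\mathbf w_{i_s}\|\big).$$
These norms occur in distinct terms of $Q$. The Cauchy–Schwarz inequality, (4), and (7) give
$$D^2\le Q\sum_{s<n}\frac1{\pi_{i_s}}\Big(\frac1{a_{i_si_s}}+\frac1{a_{i_si_{s+1}}}\Big)\le2\chi\theta\,Q\sum_{s<n}(d_{i_s}+1).$$
The last sum is at most $3K$, because no node is equal or adjacent to more than three nodes of a shortest path. ∎

With this lemma in hand, we state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\gamma_t=1/(\mu\kappa t)$ with $0<\kappa<2K$, and put $\lambda=\min\{1,\,2-\kappa/K\}$. For every node $j$ and every $T\ge1$,*

$$\lambda\,\mathbb E[\mathbb R_j(T)]\le W_1+W_2(1+\log T),$$

*where*

$$W_1=\frac{\xi CG}{1-\xi}K\theta L,\qquad W_2=\frac{\theta G^2}{\mu\kappa}\Big(108\chi K^3+\frac\theta2+\frac{4\theta m}{\epsilon_{\min}^2}\ln\frac{1.25}\delta\Big).$$

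Appendix A contains the proof. The theorem of [1] follows by substitution.

**Corollary 1.** *Under Assumptions 1–3, the bound (1)–(2) holds*

*(a) with $\gamma_t=1/(\mu\theta t)$, whenever $\theta<2K$;*

*(b) with $\gamma_t=1/(\mu Kt)$, for every $\theta$.*

*The constant hidden in $U_2$ depends only on $\mu$, $\theta/K$, $C$, $\xi$, $\chi$, and $\epsilon_{\min}$.*

*Proof:* For (b), take $\kappa=K$. Then $\lambda=1$ and $W_1\le U_1$, so we may set $U_2=W_2$.

For (a), take $\kappa=\theta$, so that $\lambda=2-\theta/K$. Apply Theorem 1 with the exact diameter of $\Omega$ in place of $L$. By (9) below, this diameter is at most $2G/\mu$. Since $\theta<2K$, $U_1\ge0$, and $1+\log T\ge1$, the bound (1) holds with
$$U_2=\frac{G^2}{\lambda\mu}\Big(108\chi K^3+\frac{4\xi CK^2}{1-\xi}+K+\frac{8Km}{\epsilon_{\min}^2}\ln\frac{1.25}\delta\Big).$$
In both cases $U_2$ has the order in (2), because $m\ge1$ and $\ln(1.25/\delta)\ge\ln1.25$. ∎

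Our explicit $U_2$ is not the expression in [1, (36)]. In particular, the network term $K^3$ and the privacy term $m\ln(1.25/\delta)$ enter as separate summands.

### C. The Range of the Step Size

The restriction in Corollary 1(a) cannot be removed. In [1, (27)], the factor $1/z_{ii,t}$ is replaced by its upper bound $\theta$ in front of the *negative* term $-\frac\mu2\|\mathbf x-\mathbf x_{i,t}\|^2$, which overstates the contraction. In centralized stochastic approximation, a step size $c/t$ with too small a constant $c$ is known to spoil the rate [11, Section 2.1]. The same happens here.

**Theorem 2.** *Take any network and any power split with some $\beta_k>0$. Let $m=1$, $\Omega=[-L/2,L/2]$ with $0<L\le1$, and $f_i(x)=\mu x^2/2$. Use exact gradients, so that Assumptions 1–3 hold with $G=\mu L/2$. Let $x_{i,1}=0$ and $\gamma_t=1/(\mu\kappa t)$ with $\kappa\ge2K$. Then there is $c>0$ such that, for all $j$ and all large $T$,*

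$$\mathbb E[\mathbb R_j(T)]\ge\begin{cases}c\log^2T,&\kappa=2K,\\ c\,T^{1-2K/\kappa},&\kappa>2K.\end{cases}$$

The proof is in Appendix B. Taking $\kappa=\theta$ disproves (1) for every $\theta\ge2K$. Moreover, for fixed $T$ the expected regret in this instance is continuous in $\kappa$. Hence the constants in any logarithmic bound must diverge as $\kappa\uparrow2K$, as $1/\lambda$ does.

**Remark 1.** Even the smallest admissible $\theta$ can exceed $2K$. Take the instance of Theorem 2 on three fully connected nodes, with $P_k=1$, $\rho_k=\mu\theta$, and $\epsilon_{\max}=L\sqrt{2\ln(1.25/\delta)}$. Let $|h_{ki}|^2$ equal $1,1,1/98$ for $k=1,2,3$. The privacy constraints force $2\alpha_k\le1+\beta_3/98$ for $k=1,2$, so the feasible split $\boldsymbol\alpha=(\frac12,\frac12,1)$ is the unique optimum. It gives

$$A=\frac1{12}\begin{pmatrix}4&7&1\\7&4&1\\4&4&4\end{pmatrix},\qquad\boldsymbol\pi=\frac19(4,4,1)^\top.$$

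Thus $\theta\ge9$, and the step size $1/(\mu\theta t)$ incurs expected regret at least $cT^{1/3}$.

## VI. Conclusion

This paper derived the logarithmic regret bound of [1] from a one-step inequality, in which the decrease produced by mixing pays for the disagreement between nodes. For step sizes $1/(\mu\kappa t)$, the guarantee holds exactly when $\kappa<2K$. The choice $\kappa=K$ is valid on every network and requires no knowledge of the channels.

## Appendix A: Proof of Convergence

Fix $j$ and $t$. We drop the index $t$ from $\mathbf x_{i,t}$ and $\mathbf w_{i,t}$, and put

$$V_t=\sum_i\pi_i\|\mathbf x_i-\mathbf x^*\|^2,\qquad\Delta_t=F(\mathbf x_j)-F(\mathbf x^*),\qquad D=\max_{i,k}\|\mathbf x_i-\mathbf x_k\|.$$

*The gradient term.* Each $f_i$ is $G$-Lipschitz on $\Omega$. Adding Assumption 1 to itself with $\mathbf x$ and $\mathbf y$ exchanged gives $\mu\|\mathbf x-\mathbf y\|^2\le(\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y))^\top(\mathbf x-\mathbf y)$, so

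$$\mu\|\mathbf x-\mathbf y\|\le2G\qquad\text{for }\mathbf x,\mathbf y\in\Omega. \tag{9}$$

Hence $q(\mathbf x)=\frac\mu2\|\mathbf x-\mathbf x^*\|^2$ is $2G$-Lipschitz on $\Omega$. As $\frac\mu2V_t$ is an average of the values $q(\mathbf x_k)$, every $i$ satisfies $q(\mathbf x_i)\ge\frac\mu2V_t-2GD$. By Assumption 1 and $\|\mathbf w_i-\mathbf x_i\|\le D$,

$$\begin{aligned}S\triangleq\sum_i\nabla f_i(\mathbf x_i)^\top(\mathbf w_i-\mathbf x^*)&\ge\sum_i\big(f_i(\mathbf x_i)-f_i(\mathbf x^*)+q(\mathbf x_i)-GD\big)\\&\ge\Delta_t+\frac{K\mu}2V_t-4KGD.\end{aligned}$$

Assumption 1 and the optimality of $\mathbf x^*$ also give $\Delta_t\ge Kq(\mathbf x_j)\ge\frac{K\mu}2V_t-2KGD$. We apply this to the fraction $1-\lambda$ of $\Delta_t$, which is zero when $\kappa\le K$. Since $(2-\lambda)K\ge\kappa$, we get

$$S\ge\lambda\Delta_t+\frac{\kappa\mu}2V_t-6KGD. \tag{10}$$

*One step.* By (8), $V_{t+1}\le\sum_i\pi_i\|\mathbf w_i-\mathbf x^*-\gamma_t\mathbf v_{i,t}\|^2$. Expanding the square and using Lemmas 1 and 2,

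$$\mathbb E_tV_{t+1}\le V_t-\frac{D^2}{6\chi K\theta}-2\gamma_t\sum_i\frac{\pi_i}{z_{ii,t}}\nabla f_i(\mathbf x_i)^\top(\mathbf w_i-\mathbf x^*)+\gamma_t^2B.$$

By (7), the sum over $i$ is at least $S-KGL\theta C\xi^t$. After inserting (10), we bound the two terms that contain $D$ by completing the square:

$$12\gamma_tKGD-\frac{D^2}{6\chi K\theta}\le216\,\chi K^3\theta G^2\gamma_t^2.$$

Now divide by $2\gamma_t=2/(\mu\kappa t)$ and take expectations. Since $B+216\chi K^3\theta G^2=2\mu\kappa W_2$, we obtain

$$\lambda\,\mathbb E\Delta_t\le\frac{\mu\kappa}2\big((t-1)\,\mathbb EV_t-t\,\mathbb EV_{t+1}\big)+KGL\theta C\xi^t+\frac{W_2}t. \tag{11}$$

*Summation.* Sum (11) over $t=1,\dots,T$. The first term on the right telescopes to $-\frac{\mu\kappa}2T\,\mathbb EV_{T+1}\le0$. The second sums to at most $W_1$, and the third to at most $W_2(1+\log T)$. This proves Theorem 1. ∎

## Appendix B: Proof of the Lower Bound

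Put $p=K/\kappa\le\frac12$. Inequalities between vectors or matrices are entrywise. The symbol $\asymp$ denotes equality up to positive factors bounded above and below independently of $s$ and $t$.

Without the projection, (6) becomes the centered Gaussian process in $\mathbb R^K$ given by $\mathbf y_1=\mathbf 0$ and

$$\mathbf y_{t+1}=M_t\mathbf y_t+\frac1t\sum_kb_k\zeta_{k,t}A\mathbf e_k,\qquad M_t=A-\frac1{\kappa t}\operatorname{diag}\Big(\frac1{z_{ii,t}}\Big).$$

Here the $\zeta_{k,t}$ are independent standard Gaussians, and the numbers $b_k=\rho_k\sqrt{\beta_k/\alpha_k}/(\mu\kappa)$ are not all zero. With $\Phi_{t,s}=M_{t-1}\cdots M_s$ and $\Phi_{s,s}=I$,

$$\operatorname{Var}y_{j,t}=\sum_{s<t}\frac1{s^2}\sum_kb_k^2\,[\Phi_{t,s+1}A\mathbf e_k]_j^2. \tag{12}$$

*The variance.* The range of $I-A$ is the orthogonal complement of $\boldsymbol\pi$. Hence there is a vector $\mathbf u$ with $[(I-A)\mathbf u]_i=p-1/(\kappa\pi_i)$ for all $i$. Let $\boldsymbol\phi_t=t^{-p}(\mathbf 1+\mathbf u/t)$. Using (3), we find that both $M_t\boldsymbol\phi_t$ and $\boldsymbol\phi_{t+1}$ equal

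$$t^{-p}\Big(\mathbf 1+\frac{\mathbf u-p\mathbf 1}t+O(t^{-2})\Big).$$

Their entrywise ratios are therefore $1+O(t^{-2})$. Also, $M_t\ge A/2\ge0$ for large $t$. Since $\sum_t t^{-2}<\infty$, iterating gives an $s_0$ such that

$$\Phi_{t,s}\mathbf 1\asymp(s/t)^p\,\mathbf 1\qquad\text{for }t\ge s\ge s_0.$$

It follows that $|[\Phi_{t,s+1}A\mathbf e_k]_j|=O((s/t)^p)$ for all $s<t$, since the finitely many $s<s_0$ only affect the constant. A matching lower bound holds for $s_0\le s\le t-K$, because $\Phi_{s+K,s+1}A\ge2^{-K}A^K$ and $A^K$ has positive entries. By (12), for large $t$,

$$\operatorname{Var}y_{j,t}\asymp t^{-2p}\sum_{s<t}s^{2p-2}\asymp\begin{cases}t^{-1}\log t,&p=\frac12,\\ t^{-2p},&p<\frac12.\end{cases} \tag{13}$$

*The projection.* Let $H$ be the event that $|y_{i,t}|\le L/2$ for all $i$ and $t$. On $H$ the projection never acts, so $x_{i,t}=y_{i,t}$ for all $i$ and $t$.

Šidák's inequality [12] states that every centered Gaussian vector $(Y_1,\dots,Y_n)$ and all $r_1,\dots,r_n>0$ satisfy
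$$\Pr(|Y_l|\le r_l\text{ for all }l)\ge\prod_l\Pr(|Y_l|\le r_l).$$
Passing to the limit gives $\Pr(H)\ge\prod_{i,t}\Pr(|y_{i,t}|\le L/2)$. Every factor is positive, and $\sum_{i,t}\Pr(|y_{i,t}|>L/2)<\infty$ by (13) and the Gaussian tail bound. Hence $r=\Pr(H)/2>0$.

For large $t$, the variance of $y_{j,t}$ is positive, so $\Pr(y_{j,t}^2\le r^2\operatorname{Var}y_{j,t})\le r$. With probability at least $r$, then, $H$ occurs and $x_{j,t}^2>r^2\operatorname{Var}y_{j,t}$. Therefore

$$\mathbb E[F(x_{j,t})-F(x^*)]=\frac{K\mu}2\,\mathbb Ex_{j,t}^2\ge\frac{K\mu}2\,r^3\operatorname{Var}y_{j,t}.$$

Summing over $t\le T$ and using (13) proves Theorem 2. ∎
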